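# A Square-Root Law for the Cost of Policy Alignment in Large Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the reward is $\sigma^2$-sub-Gaussian under the reference policy, a policy at $\mathsf{KL}$ divergence $\Delta$ improves it by at most $\sqrt{2\sigma^2\Delta}$. Best of $n$ sampling can attain this bound, but it generates $n\approx e^{\Delta}$ responses. We determine how many are needed. Suppose that the bound is asymptotically attained, that the same tail condition holds after every partial response, and that no single token carries a constant share of the improvement. Then both the best of $n$ policy and the optimal RL policy can be sampled from $n^{1/2+o(1)}$ rollouts, and no algorithm has a smaller worst-case exponent. For general tails, the optimal exponent is the $\mathsf{KL}$ budget minus an explicit transportation cost. One algorithm attains all these exponents. It uses no process reward model, is steered only by comparisons of complete responses, and has an overhead polylogarithmic in the response length.

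## 1. Introduction

Alignment raises the reward of a language model while keeping it close to a reference policy. This is done by $\mathsf{KL}$-constrained reinforcement learning (RL), or at test time by returning the best of $n$ responses. Bai et al. (2022) and Gao et al. (2023) observed that the reward improvement grows like $\sqrt{\mathsf{KL}}$. Mroueh (2024) traced this scaling to a transportation inequality: for a sub-Gaussian reward $r$, every policy $\pi$ satisfies

$$\mathbb E_\pi r-\mathbb E_{\pi_{\rm ref}}r\le\sqrt{2\sigma^2\,\mathsf{KL}(\pi\|\pi_{\rm ref})}.\tag{1}$$

Paes et al. (2026) describe the exact reward–$\mathsf{KL}$ frontier. These results do not say what it costs to reach the frontier. The best of $n$ policy has $\mathsf{KL}\le\log n$ (Beirami et al., 2024; Mroueh, 2024), so it needs $e^\Delta$ responses to spend a budget $\Delta$. The same barrier, the *coverage* $d\pi/d\pi_{\rm ref}$, governs importance sampling (Chatterjee and Diaconis, 2018) and worst-case alignment (Huang et al., 2025; Foster et al., 2025).

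Known ways past this barrier need more structure. Rohatgi et al. (2025), Zhu and Lu (2026) and Golowich et al. (2026) assume an accurate process reward model, and their cost is polynomial in the response length. Closest to our question, Li et al. (2026) use only outcome rewards. In a two-stage Gaussian model, they match the expected reward of best of $Q^{1+c}$ with $Q$ rollouts, for an explicit $c\le1/8$.

We show that the tails which set the ceiling (1) also set the cost of reaching it. Our contributions are the following.

1. Theorem 1 is the square-root law. When (1) is attained, the optimal cost is $n^{1/2+o(1)}$ rollouts. The sampler reproduces the distribution of the aligned policy, not only its mean reward.
2. Theorem 2 holds for every model and reward. It replaces coverage by a *residual coverage*, which discounts the progress already visible in a prefix.
3. Theorem 3 is a transportation inequality for the residual coverage.
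4. Theorem 4 shows that the resulting exponent is optimal, even for algorithms that know the exact value function.

Our sampler belongs to the family of adaptive multilevel splitting and nested sampling (Cérou and Guyader, 2007; Skilling, 2006), and its unbiasedness follows the pattern of Bréhier et al. (2016). For a given importance function, the efficiency of splitting is known to be decided by a worst intermediate level (Glasserman et al., 1998; Cérou et al., 2022). Liu et al. (2026) apply splitting to language models, and Luo et al. (2024) use bisection with rollouts to locate reasoning errors. Here no importance function is given, and a point found by bisection is not a stopping time. Our main technical step is to show that one can still branch at such points, without bias and at polylogarithmic cost.

## 2. The Alignment Problem with a Rollout Budget

### 2.1 Policies and Rollouts

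Fix a prompt. A response $Y$ has $L$ tokens from a finite vocabulary, and $Y_{\le t}$ is its prefix of length $t$. Unless a policy is indicated, $\mathbb P$ and $\mathbb E$ refer to $\pi_{\rm ref}$. A *rollout* completes a chosen prefix by sampling from $\pi_{\rm ref}$ and evaluates the reward of the complete response.

The best of $n$ policy breaks ties at random. The RL policy with budget $\Delta$ is $\pi_\beta\propto e^{\beta r}\pi_{\rm ref}$, where $\beta>0$ satisfies $\mathsf{KL}(\pi_\beta\|\pi_{\rm ref})=\Delta$. We treat $\beta$ as given. The centered reward and the value of a prefix are

$$R=r-\mathbb E r,\qquad V_t=\mathbb E[R\mid Y_{\le t}].$$

A *tail function* is a convex $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ and $\psi(\lambda)\sim\sigma^2\lambda^2/2$ as $\lambda\to0$, for some $\sigma>0$. Its conjugate is $\psi^*(x)=\sup_{\lambda\ge0}(\lambda x-\psi(\lambda))$. This includes sub-Gaussian and sub-gamma tails.

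**Assumption 1.** There are tail functions $\psi_0\le\psi_1$, with parameters $\sigma_0\le\sigma_1$, and a number $b\ge0$, such that for all real $\lambda$ and all $t$, almost surely,

$$\log\mathbb Ee^{\lambda R}\le\psi_0(|\lambda|),\qquad \log\mathbb E\big[e^{\lambda(R-V_t)}\mid Y_{\le t}\big]\le\psi_1(|\lambda|),\qquad V_t-V_{t-1}\le b.$$

The first condition is the hypothesis behind (1). The second is the same hypothesis for prompts that end in a partial response.

For truncated decoders the third condition follows from the second. If every allowed token has probability at least $p$, Jensen's inequality gives $pe^{\lambda(V_t-V_{t-1})}\le e^{\psi_1(\lambda)}$ for $\lambda\ge0$. In the sub-Gaussian case one may therefore take $b=\sigma_1\sqrt{2\log(1/p)}$.

### 2.2 The Square-Root Law

**Theorem 1 (Square-Root Law).** *Fix $\sigma_0\le\sigma_1$ and $\alpha>0$, and let $\Delta\to\infty$. Put*

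$$n=\lfloor e^\Delta\rfloor,\qquad G=\sqrt{2\sigma_0^2\Delta},\qquad \gamma=\frac{\sigma_1^2}{\sigma_0^2+\sigma_1^2}.$$

*Consider instances that satisfy Assumption 1 with $\psi_i(\lambda)=\sigma_i^2\lambda^2/2$, $b=o(G)$ and $\log L\le e^{o(\Delta)}$. Call a policy tight if $\mathbb E_\pi R\ge(1-o(1))G$.*

1. *If the best of $n$ policy or the RL policy with budget $\Delta$ is tight, then that policy can be sampled with total variation error $o(1)$ from $e^{(\gamma+\alpha)\Delta}$ rollouts.*
2. *There is a family of such instances, with fair bits as tokens and $L=O(\Delta)$, on which both policies are tight and the following holds. For every algorithm with at most $e^{(\gamma-\alpha)\Delta}$ reward queries, there is a member of the family on which it returns $R>(1-\gamma)G+\sigma_1$ with probability $o(1)$.*

When one constant $\sigma$ serves for all prompts and prefixes, $\gamma=1/2$. Below this exponent, an algorithm can lose half of the improvement. The condition on prefixes cannot be dropped, since $\gamma\to1$ as $\sigma_1/\sigma_0\to\infty$. The proof is in Appendix D.

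The square root has a simple source. A response of reward $G$ passes near every value $x\in[0,G]$. Reaching $x$ has probability at most $e^{-x^2/2\sigma^2}$, and continuing to $G$ has probability at most $e^{-(G-x)^2/2\sigma^2}$. The product is at most $e^{-G^2/4\sigma^2}\approx n^{-1/2}$, while the whole event has probability about $1/n$. So an effective fraction of at least $n^{-1/2}$ of the prefixes at each level is useful. The next two sections make this precise.

## 3. Sampling Aligned Policies from Comparisons

This section does not use Assumption 1.

### 3.1 Residual Coverage

Let $D=\lceil\log_2(L+2)\rceil$ and $H=2^D$. Append to each response a uniform number in $[0,1]$ that breaks reward ties, and then blank tokens up to length $H$.

The *rank* $u(y)$ is the probability that a reference response is strictly better than $y$. It is uniform under $\pi_{\rm ref}$, and $-\log u$ is the exponential variable in the reduction of Mroueh (2024). For a policy $\pi\ll\pi_{\rm ref}$, write $f=d\pi/d\pi_{\rm ref}$ and $f_t=\mathbb E[f\mid Y_{\le t}]$. The best of $n$ policy has $f=n(1-u)^{n-1}$.

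For a nonempty prefix $s$, let

$$q(s)=\sup\{a\in[0,1]:\mathbb P(u(Y)<a\mid s)\le3/4\},$$

and set $q(\varnothing)=1$. Thus $q(s)$ is a rank that ordinary rollouts from $s$ already achieve. The *residual coverage* of $\pi$ at $y$ is

$$C_\pi(y)=\max_{1\le t\le H}q(y_{<t})\,f_t(y).$$

**Theorem 2 (Sampling at the Residual Coverage).** *Let $C\ge1$, let $K\ge1$ be an integer, and let $\varepsilon\in(0,1/2]$. Algorithm 1 accesses the reward only through pairwise comparisons and uses*

$$O\big(C\,K^9D^7\varepsilon^{-3}\log(CKD/\varepsilon)\big)$$

*rollouts. It returns a finitely supported probability measure $\hat\pi$. For any $\pi_{\rm ref}$, any $r$ and any policy $\pi\ll\pi_{\rm ref}$, put*

$$S=\{f\le2^K,\ C_\pi\le C\},\qquad\delta=\varepsilon+2\pi(S^c).$$

1. *A draw from $\hat\pi$ reweighted in proportion to $f$ has a law within $3\delta$ of $\pi$ in total variation.*
2. *If $\pi$ is the best of $n$ policy, the best of $n$ draws from $\hat\pi$ has a law within $7\delta^{1/8}$ of $\pi$. This law has $\mathsf{KL}$ divergence at most $\log(n+1)$ from $\pi_{\rm ref}$.*

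Item 1 needs $f$ only up to normalization, so the weights $e^{\beta r}$ suffice for the RL policy. Item 2 needs no further rollouts. Since $C_\pi\le n$ for best of $n$, the cost for a fixed error never exceeds $n$ by more than a polylogarithmic factor. The proof is in Appendix B.

### 3.2 The Sampler

Set

$$\eta=\frac1{8K(D+1)},\quad N=\Big\lceil\frac{C(K+1)^3}{\eta\varepsilon^2}\Big\rceil,\quad T=\Big\lceil\frac{2(D+1)(K+1)(N+1)}{\eta^2\varepsilon}\Big\rceil,\quad m=\Big\lceil\frac{\log(4DT/\varepsilon)}{2\eta^2}\Big\rceil.$$

Define thresholds $\theta_j=3\eta j(D+1)$ and $\theta_{j,d}=\theta_{j-1}+3\eta d$. Then $\theta_{j,D+1}=\theta_j$ and $\theta_K+2\eta\le3/4$.

**Batches.** A *trajectory* $Z$ is a response $Y$ together with a batch of $m$ independent rollouts from each prefix $Y_{\le t}$. The prefix $Z_{\le t}$ consists of the first $t$ tokens and their batches. We extend $\mathbb P$ to trajectories. A batch is generated only when first read, and it is shared by all trajectories that inherit that prefix.

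Let $\hat M^a_t$ be the fraction of batch $t$ with rank below $a$. It is nondecreasing in $a$, and $\hat M_H^a=\mathbf 1\{u(Y)<a\}$. In the algorithm $a$ is the rank of a known response, so comparisons determine $\hat M_t^a$.

**Cuts.** For a trajectory with $u<a$, the *cut* $\tau$ at level $(j,a)$ is found by bisection. Start with the interval $(0,H]$. For $d=1,\dots,D$, probe the midpoint $p$ of the current interval:

- if $\hat M_p^a>\theta_j$, keep the left half;
- if $\hat M^a_p<\theta_{j,d}$, keep the right half;
- otherwise stop, with $\tau=p$.

If the search never stops, $\tau$ is the right endpoint of the final unit interval.

**Cells.** A search that returns $t$ has also looked at positions after $t$. These positions, and what was learned there, are

$$I(t)=\{2^k\lceil t/2^k\rceil:0\le k\le D\}\setminus\{t\},\qquad A_t=\{\hat M_p^a>\theta_j\text{ for all }p\in I(t)\}.$$

The *cell* of a trajectory $z$ with cut $t$ is $\Gamma=(j,a,t,z_{\le t})$. Put

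$$\nu_\Gamma=\mathbb P(\,\cdot\mid Z_{\le t}=z_{\le t},\,A_t),\qquad\kappa(\Gamma)=\mathbb P(A_t\mid Z_{\le t}=z_{\le t}).$$

To sample $\nu_\Gamma$, continue $z_{\le t}$ repeatedly until $A_t$ holds. Each attempt is a *trial*, and the expected number of trials is $1/\kappa(\Gamma)$. The root cell is $(0,1,0,\varnothing)$, with law $\mathbb P$.

**Algorithm 1.** Start with $\nu_0=\mathbb P$ and $W_0=1$. For $j=0,\dots,K$:

1. If $j<K$, draw a pilot from $\nu_j$ and let $a_{j+1}$ be its rank. If $j=K$, set $a_{K+1}=0$.
2. Draw $N$ independent particles from $\nu_j$. Retire those with $u\ge a_{j+1}$, each with weight $W_j/N$. Let $N_j$ be the number of survivors.
3. If $N_j=0$, return the weighted retired responses of all rounds as $\hat\pi$. Otherwise set $W_{j+1}=W_jN_j/N$, and let $\nu_{j+1}$ be the average of the laws of the survivors' cells at level $(j+1,a_{j+1})$.

If more than $T$ trials are needed in total, abort and return the point mass at a fresh reference response.

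## 4. Compute Guarantees Through Transportation Inequalities

### 4.1 A Transportation Inequality for the Residual Coverage

Define $J=(\psi_0+\psi_1)^*$. If $\psi_0=\psi_1=\psi$, then $J(x)=2\psi^*(x/2)$. In the sub-Gaussian case, $J(x)=x_+^2/(2\sigma_0^2+2\sigma_1^2)$.

**Theorem 3.** *Under Assumption 1, suppose that $\pi(f\le e^\Delta,\ R\ge g)\ge1-\varepsilon$. Then with $\pi$-probability at least $1-2\varepsilon$, we have $f\le e^\Delta$ and*

$$C_\pi\le2\exp\big(\Delta-J(g-b-2\sigma_1)\big).$$

*Proof.* Let $S_0=\{f\le e^\Delta,R\ge g\}$. The process $\pi(S_0^c\mid Y_{\le t})$ is a martingale under $\pi$. By Doob's maximal inequality it stays at most $1/2$ with probability at least $1-2\varepsilon$. On this event $Y\in S_0$, and for all $t$ and $\lambda\ge0$,

$$f_t\le2\,\mathbb E[f\mathbf 1_{S_0}\mid Y_{\le t}]\le2e^\Delta\,\mathbb P(R\ge g\mid Y_{\le t})\le2e^{\Delta-\lambda(g-V_t)+\psi_1(\lambda)}.$$

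Fix a prefix $y_{<t}$ and put $x=V_{t-1}-2\sigma_1$. The conditional variance of $R$ is at most $\sigma_1^2$, so Cantelli's inequality gives $\mathbb P(R\ge x\mid y_{<t})\ge4/5$. A response with $R\ge x$ has rank at most $\mathbb P(R\ge x)$. Hence, for $t\geq2$,

$$q(y_{<t})\le\mathbb P(R\ge x)\le e^{-\lambda(V_{t-1}-2\sigma_1)+\psi_0(\lambda)}.$$

For $t=1$ the right-hand side is at least $1=q(\varnothing)$. Multiply the two bounds, use $V_t-V_{t-1}\le b$, and optimize over $\lambda$. ∎

Theorems 2 and 3, with $K=\lceil\Delta/\log2\rceil$ and $\delta\le5\varepsilon$, give the following.

**Corollary 1.** *In the setting of Theorem 3, let $\Delta\ge1$ and $0<\varepsilon\le1/2$, and suppose that $f$ can be evaluated up to normalization. Then $\pi$ can be sampled with total variation error $15\varepsilon$ from*

$$\exp\big(\Delta-J(g-b-2\sigma_1)\big)\cdot\mathrm{poly}(\Delta,D,1/\varepsilon)$$

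*rollouts. In particular, if $\mathbb P(R\ge g)\ge e^{-\Delta}$, this many rollouts find a response with $R\ge g$ with probability at least $1-15\varepsilon$.*

For the last claim, take $\pi=\pi_{\rm ref}(\cdot\mid R\ge g)$ and return the best atom of $\hat\pi$.

### 4.2 The Exponent Is Optimal

For finite tail functions and $x\ge0$, the conjugate of a sum is an infimal convolution (Rockafellar, 1970, Theorem 16.4):

$$J(x)=\min_{0\le v\le x}\ \psi_0^*(v)+\psi_1^*(x-v).\tag{2}$$

**Theorem 4 (Lower Bound).** *Let $\psi_0\le\psi_1$ be finite tail functions and let $\varepsilon\in(0,1)$. There is a constant $c_0=c_0(\psi_0,\psi_1,\varepsilon)$ with the following property. Let $0\le b\le g$, let $\Delta\ge\psi_0^*(g)/(1-\varepsilon)+c_0$, and let $v$ attain (2) at $x=g-b$. Then there are a reference policy with independent uniform tokens and a finite family of rewards such that:*

1. *Every reward in the family satisfies Assumption 1, with jump bound $\max(b,\sigma_1)$, and has $\mathbb P(R\ge g)\ge e^{-\Delta}$.*
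2. *Suppose an algorithm makes $Q$ adaptive queries, each for the reward of any response or the value of any prefix. For some reward in the family, it returns $R>v+\sigma_1/2$ with probability at most*
$$(Q+1)\exp\Big(-\Delta+\frac{J(g-b)}{1-\varepsilon}+c_0\Big).$$

*When $b=0$, all tokens can be taken to be fair bits.*

For $b\ge\sigma_1$ we have $v+\sigma_1/2<g$, so item 2 applies to the search problem of Corollary 1. The proof is in Appendix C.

Table 1 lists cases in which the two bounds meet. In the last row the lower bound is trivial. Mroueh (2024) noted that heavier tails raise the ceiling on the improvement. The table shows that they also lower the cost of reaching it.

| Tails | Largest jump $b$ | Limit of $(\log Q)/\Delta$ |
|---|---|---|
| Sub-Gaussian, one constant | $o(g)$ | $1/2$ |
| Sub-Gaussian, constants $\sigma_0\le\sigma_1$ | $o(g)$ | $\sigma_1^2/(\sigma_0^2+\sigma_1^2)$ |
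| Sub-Gaussian, one constant | $sg$, with $0<s\le1$ | $1-(1-s)^2/2$ |
| $\psi_0=\psi_1$, $\psi_0^*(x)\sim cx^p$, $p>1$ | $o(g)$ | $1-2^{1-p}$ |
| Sub-gamma, $\psi_0=\psi_1$ | $o(g)$ | $0$ |

*Table 1. Optimal worst-case number $Q$ of rollouts for reaching a gain $g\to\infty$ when the tail bound is attained, that is, when $\Delta\sim\psi_0^*(g)$. We assume $\log L\le e^{o(\Delta)}$.*

### 4.3 From Proxy to Golden Reward

Corollary 1 does not require $\pi$ to be aligned for $r$. Let $r$ be a proxy, and let $\pi\propto e^{\beta r^*}\pi_{\rm ref}$ be the RL policy of a golden reward $r^*$ with arbitrary tails. Run Algorithm 1 with the proxy, and evaluate $r^*$ only on the atoms of $\hat\pi$.

Suppose that the proxy is sub-Gaussian with one constant $\sigma$, and that $b=o(\sqrt\Delta)$ and $\log L\le e^{o(\Delta)}$. Suppose also that $f\le e^{\Delta}$ and $R\ge s\sqrt{2\sigma^2\Delta}$ with $\pi$-probability $1-o(1)$, for some $s\in[0,1]$. Then $e^{(1-s^2/2+o(1))\Delta}$ rollouts sample the golden policy. A weaker proxy raises the cost, but the target distribution stays the same.

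## 5. Conclusion

The tails of the reward limit the improvement that a $\mathsf{KL}$ budget can buy. When the same tails hold along the response, they also determine the worst-case number of rollouts needed to obtain it. For sub-Gaussian rewards that attain the $\sqrt{\mathsf{KL}}$ law through small jumps, this number is the square root of the one used by best of $n$.

## References

- Bai, Y., et al. (2022). Training a helpful and harmless assistant with reinforcement learning from human feedback. arXiv:2204.05862.
- Beirami, A., et al. (2024). Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879.
- Bréhier, C.-E., Gazeau, M., Goudenège, L., Lelièvre, T., Rousset, M. (2016). Unbiasedness of some generalized adaptive multilevel splitting algorithms. *Ann. Appl. Probab.*
- Cérou, F., Guyader, A. (2007). Adaptive multilevel splitting for rare event analysis. *Stoch. Anal. Appl.*
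- Cérou, F., Martel, S., Rousset, M. (2022). Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics. arXiv:2212.04750.
- Chatterjee, S., Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Droste, S., Jansen, T., Wegener, I. (2002). On the analysis of the (1+1) evolutionary algorithm. *Theoret. Comput. Sci.*
- Foster, D. J., Mhammedi, Z., Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT.*
- Gao, L., Schulman, J., Hilton, J. (2023). Scaling laws for reward model overoptimization. *ICML.*
- Golowich, N., et al. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
- Huang, A., et al. (2025). Is best-of-N the best of them? *ICML.*
- Li, M., Qian, J., Mou, W. (2026). Predicting and improving test-time scaling laws via reward tail-guided search. arXiv:2602.01485.
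- Liu, Z., Didier, G., Wu, F., Summa, B., Zheng, Z. (2026). Weighted ensemble sampling for rare-event estimation in language models. arXiv:2610.19202.
- Luo, L., et al. (2024). Improve mathematical reasoning in language models by automated process supervision. arXiv:2406.06592.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Mroueh, Y. (2024). Information theoretic guarantees for policy alignment in large language models. arXiv:2406.05883.
- Paes, L. M., Mackraz, N., Theobald, B.-J., Danieli, F. (2026). Theoretical limits of language model alignment. arXiv:2605.07105.
- Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.
- Rohatgi, D., et al. (2025). Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.
- Skilling, J. (2006). Nested sampling for general Bayesian computation. *Bayesian Anal.*
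- Zhu, Y., Lu, Y. (2026). On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.

## Appendix A. Limitations

The results concern exponents. The polylogarithmic factor in Theorem 2 is large, and we claim no speedup at the values of $n$ used in practice. The lower bound is a worst case over a class, and individual rewards can be easier. Comparisons are noiseless. We have not tested Assumption 1 on trained models.

## Appendix B. Proofs for the Sampler

### B.1 Accurate Batches

Let $M_t^a=\mathbb P(u(Y)<a\mid Y_{\le t})$. Call batch $t$ *accurate* if

$$\sup_a|\hat M^a_t-M^a_t|\le\eta.\tag{3}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), a batch is inaccurate with probability at most $2e^{-2m\eta^2}\le\varepsilon/(2DT)$.

The *ideal algorithm* has no cap on trials, and it draws each batch, given its prefix, conditionally on (3). This does not change the law of the tokens. With either kind of batch, $M^a$ is a martingale for $\mathcal F_t=\sigma(Z_{\le t})$, because the first $t$ batches are conditionally independent of the later tokens. Sections B.2 and B.3 concern the ideal algorithm.

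### B.2 Cells

Let $E_t\in\mathcal F_t$ be the event that the search returns $t$ when every probe after position $t$ is deemed to answer "left". For $t=H$, include the condition $u<a$ in $E_H$. The right endpoints beyond $t$ met by this search form exactly the set $I(t)$, which contains $H$ when $t<H$. Therefore

$$\{u<a,\ \tau=t\}=E_t\cap A_t.\tag{4}$$

In particular, the cell of a sampled trajectory has $\kappa>0$ almost surely.

**Lemma 1.** *Let $\Gamma=(j,a,t,z_{\le t})$ be a cell and let $Z\sim\nu_\Gamma$. In (a) and (b), let $j<K$ and $a'\le a$, and on $\{u(Z)<a'\}$ let $\Gamma'$ be the cell of $Z$ at level $(j+1,a')$.*

*(a) Given $u(Z)<a'$ and $\Gamma'$, the law of $Z$ is $\nu_{\Gamma'}$. This holds even without (3).*

*(b) $\nu_\Gamma\big(\mathbf 1\{u<a'\}/\kappa(\Gamma')\big)\le2(D+1)\eta^{-2}\,\nu_\Gamma(u<a')$.*

*(c) If $1\le j\le K$, then $\nu_\Gamma(f\mathbf 1_S)\le C/(\eta a)$.*

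*Proof.* Primes mark objects at level $(j+1,a')$. Write $\mathbb P_z=\mathbb P(\cdot\mid Z_{\le t}=z_{\le t})$. Let $A_t^{\le p}$ be the event that the constraints of $A_t$ at positions up to $p$ hold.

**Part (a).** We first show that $\tau'\ge t$. This is trivial for the root cell. Otherwise, by (4), the cut of $Z$ at level $(j,a)$ is $t$. If the primed search stops or goes left at $p$, then

$$\hat M_p^a\ge\hat M_p^{a'}\ge\theta_{j+1,1}>\theta_j,$$

so the unprimed search goes left there. Hence at the first probe $p$ where the two searches differ, $t\le p\le\tau'$. If they never differ, $\tau'=t$.

Now let $t'\ge t$. Every $p\in I(t)$ with $p>t'$ lies in $I(t')$, and the constraint of $A'_{t'}$ at $p$ implies that of $A_t$. So

$$A_t\cap\{u<a',\tau'=t'\}=\big(A_t^{\le t'}\cap E'_{t'}\big)\cap A'_{t'}.\tag{5}$$

The event in parentheses belongs to $\mathcal F_{t'}$. Given $Z_{\le t'}$, the only remaining conditioning is on $A'_{t'}$, which proves (a).

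**A stopping time.** For any $a'\le a$, write $M=M^{a'}$ and define

$$\rho=\min\{p\ge\max(t,1):M_p\ge\theta_j+2\eta\},\qquad B=\{\rho\le H\}\cap A_t^{\le\rho}\in\mathcal F_\rho.$$

Let $U$ be the event that $M_p>\theta_j+\eta$ for all $p\ge\rho$. On $B$, optional stopping gives

$$\theta_j+2\eta\le M_\rho\le\theta_j+\eta+\mathbb P_z(U\mid\mathcal F_\rho).$$

On $B\cap U$ we have $M_H=1$, and (3) gives $\hat M^a_p\ge M_p-\eta>\theta_j$ for all $p\ge\rho$. Therefore

$$\mathbb P_z(A_t\cap\{u<a'\})\ge\eta\,\mathbb P_z(B).\tag{6}$$

**Part (b).** Use (5) and condition on $\mathcal F_{t'}$. The probability of $A'_{t'}$ cancels the factor $1/\kappa(\Gamma')$, so

$$\nu_\Gamma\Big(\frac{\mathbf 1\{u<a'\}}{\kappa(\Gamma')}\Big)\le\frac1{\mathbb P_z(A_t)}\sum_{t'\ge\max(t,1)}\mathbb P_z\big(A_t^{\le t'}\cap E'_{t'}\big).\tag{7}$$

Call $t'$ a *candidate* if $E'_{t'}$ holds. A candidate has $M_{t'}\ge\theta_{j+1,1}-\eta=\theta_j+2\eta$. So each event in the sum implies $\rho\le t'$ and $B$. It remains to count the candidates at or after $\rho$.

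Say that a candidate has type $d\le D$ if its search stops at step $d$, and type $D+1$ if the search never stops. Let $l$ be the left endpoint of the search interval at that moment. Thus $l=t'-2^{D-d}$ for $d\le D$, and $l=t'-1$ for $d=D+1$.

We have $\hat M^{a'}_{t'}\ge\theta_{j+1,d}$. If $l>0$, the search went right at $l$ in an earlier step, so $\hat M_l^{a'}<\theta_{j+1,d}-3\eta$. By (3), $M$ then upcrosses the interval

$$[\theta_{j+1,d}-2\eta,\ \theta_{j+1,d}-\eta]$$

between times $l$ and $t'$.

For a fixed type, the intervals $(l,t']$ are disjoint, so at most one has $l<\rho\le t'$. Every other candidate of that type with $t'\ge\rho$ gives a separate upcrossing after time $\rho$. Since $0\le M\le1$, Doob's upcrossing inequality bounds the conditional expected number of these by $1/\eta$.

The sum in (7) is therefore at most $(D+1)(1+1/\eta)\,\mathbb P_z(B)$. Together with (6), this proves (b).

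**Part (c).** Take $a'=a$ in the definition of $\rho$. Under $\mathbb P_z$ we have $M_H=1$ on $A_t$, so $A_t\subset B$. We claim that $q(Y_{<\rho})\ge a$ on $B$. This is the convention $q(\varnothing)=1$ if $\rho=1$. Otherwise it suffices to show $M_{\rho-1}\le3/4$.

- If $\rho>t$, then $M_{\rho-1}<\theta_j+2\eta\le3/4$.
- If $\rho=t>1$, then $\hat M_t^a>\theta_j$, so the search did not stop at $t$. It ran to the end and went right at $t-1$. Hence $M_{t-1}<\theta_j+\eta\le3/4$.

If $Y_{\le\rho}$ is a prefix of some element of $S$, then $f_\rho\le C/q(Y_{<\rho})\le C/a$. If it is not, $f\mathbf 1_S$ vanishes on all its continuations. Thus $\mathbb E[f\mathbf 1_S\mid\mathcal F_\rho]\le C/a$ on $B$. By (6),

$$\nu_\Gamma(f\mathbf 1_S)\le\frac Ca\cdot\frac{\mathbb P_z(B)}{\mathbb P_z(A_t)}\le\frac C{\eta a}.\qquad∎$$

### B.3 The Weighted Sample

Below, $\mathsf E$ denotes expectation over the algorithm.

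**Lemma 2.** *The ideal algorithm makes at most $\varepsilon T$ trials in expectation. It satisfies $\mathsf E\hat\pi=\pi_{\rm ref}$, and for every $0\le\varphi\le f$,*

$$\mathsf E\,|\hat\pi(\varphi)-\pi_{\rm ref}(\varphi)|\le\delta.$$

*Proof.* **Trials.** Condition on the past, the pilot and the indices of the survivors in round $j$. Each survivor then has law $\nu_j(\cdot\mid u<a_{j+1})$. Since $\nu_j$ is a mixture of cell laws, Lemma 1(b) shows that a draw from $\nu_{j+1}$ costs at most $2(D+1)\eta^{-2}$ trials in expectation. There are at most $(K+1)(N+1)$ draws.

**Unbiasedness.** Let $\mu_j$ be the sum of $W_j\nu_j$ and the weighted particles retired before round $j$. After termination set $W_j=0$. Then $\mu_0=\mathbb P$, and $\mu_{K+1}$ projects to $\hat\pi$.

In round $j$, put $\bar\varphi(z)=\varphi(z)$ if $z$ retires. If $z$ survives with cell $\Gamma'$, put $\bar\varphi(z)=\nu_{\Gamma'}(\varphi)$. Lemma 1(a) gives $\nu_j(\bar\varphi)=\nu_j(\varphi)$. If $Z^1,\dots,Z^N$ are the particles, then

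$$\mu_{j+1}(\varphi)-\mu_j(\varphi)=\frac{W_j}N\sum_{i=1}^N\big(\bar\varphi(Z^i)-\nu_j(\varphi)\big).\tag{8}$$

So $\mathsf E\mu_j(\varphi)=\pi_{\rm ref}(\varphi)$ for every $\varphi\ge0$. In particular,

$$\mathsf E[W_j\nu_j(\varphi)]\le\pi_{\rm ref}(\varphi).\tag{9}$$

**Weights.** Put $\xi_j=W_j/\max(a_{j+1},2^{-K})$. For $j<K$ the pilot has law $\nu_j$, so (9) gives

$$\mathsf E\xi_j\le\int_0^1\frac{da}{\max(a,2^{-K})}\le K+1.$$

A particle beats the pilot with probability at most $1/2$. Hence $\mathsf EW_K\le2^{-K}$, and $\mathsf E\xi_K\le1$.

**Fluctuations.** First let $0\le\varphi\le f\mathbf 1_S$. The last token is blank, so $u(y)f(y)=q(y_{<H})f_H(y)\le C$ on $S$. Use this for retired particles and Lemma 1(c) for survivors. Since also $\varphi\le2^K$, we obtain

$$\bar\varphi\le\frac C{\eta\max(a_{j+1},2^{-K})}.$$

Given the past and the pilot, the variance of (8) is therefore at most $C\xi_jW_j\nu_j(\varphi)/(\eta N)$. By Cauchy–Schwarz and (9), the expected absolute value of (8) is at most $\sqrt{C(K+1)/(\eta N)}$. The sum over the $K+1$ rounds is at most $\varepsilon$.

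For general $0\le\varphi\le f$, unbiasedness shows that the part $\varphi\mathbf 1_{S^c}$ adds at most $2\pi(S^c)$. ∎

### B.4 Proof of Theorem 2

Each trial reads at most $D$ batches to test $A_t$, and at most $D$ more to find the next cut. Algorithm 1 thus reads at most $2DT$ batches and makes at most $1+T(1+2Dm)$ rollouts, which is the stated bound.

Couple its batches to those of the ideal algorithm as they are read. They all agree except with probability $\varepsilon$. By Lemma 2, the ideal algorithm exceeds the cap with probability at most $\varepsilon$. It therefore suffices to prove errors $\delta$ and $5\delta^{1/8}$ for the ideal algorithm, and we may assume $\delta<1$.

**Item 1.** Given $\hat\pi$, the probability that the output lies in a set $U$ differs from $\hat\pi(f\mathbf 1_U)$ by at most $|\hat\pi(f)-1|$. This includes the case $\hat\pi(f)=0$, where the output is arbitrary. Now $\mathsf E\hat\pi(f\mathbf 1_U)=\pi(U)$ and $\mathsf E|\hat\pi(f)-1|\le\delta$.

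**Item 2.** The case $n=1$ is unbiasedness. For $n\ge2$, let $\zeta=\delta^{1/8}$ and define $x_*$ by $(1-x_*)^{n-1}=\zeta$. We have $f\ge n\zeta$ on $\{u<x_*\}$, so $n\zeta x_*\le1$. For $x\le x_*$, Lemma 2 gives

$$\mathsf E|\hat\pi(u<x)-x|\le\frac\delta{n\zeta}.$$

Let $e_*=\sup_{0\le x\le x_*}(x-\hat\pi(u<x))_+$. Divide $[0,x_*]$ into $\lceil\delta^{-1/2}\rceil$ equal parts and use monotonicity between the grid points. This gives $\mathsf E[ne_*]\le2\sqrt\delta/\zeta=2\zeta^3$. So $ne_*\le\zeta^2$ except with probability $2\zeta$. On that event, for all $x\le x_*$,

$$(1-\hat\pi(u<x))^{n-1}\le(1-x)^{n-1}+ne_*\le(1+\zeta)(1-x)^{n-1}.$$

An atom $y$ with $u(y)<x_*$ then wins with probability at most

$$n\hat\pi(\{y\})\big(1-\hat\pi(u<u(y))\big)^{n-1}\le(1+\zeta)f(y)\hat\pi(\{y\}),$$

and the winner has $u\ge x_*$ with probability at most $2\zeta$. Hence the output lies in any set $U$ with probability at most $(1+\zeta)\pi(U)+4\zeta\le\pi(U)+5\zeta$.

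Finally, unbiasedness used only Lemma 1(a), so it also holds for the uncapped algorithm with ordinary batches. An aborted run returns a reference response. The actual output therefore lies in $U$ with probability at most $(n+1)\pi_{\rm ref}(U)$, which gives the $\mathsf{KL}$ bound. ∎

## Appendix C. Proofs for the Lower Bound

The hard rewards place a hidden password between two functions of LeadingOnes type (Droste et al., 2002). The point is to meet the tail bounds at every prefix.

### C.1 Ladders

A *ladder* consists of integer costs $0=k_0<k_1<\dots<k_L$ and heights $0=x_0\le x_1\le\dots\le x_L$. The tokens are independent. Token $i$ is uniform on $2^{k_i-k_{i-1}}$ symbols, one of which is correct. If all tokens are correct, the reward is $x_L$. If the first wrong token is the $i$-th, the reward is

$$x_{i-1}-\frac{x_i-x_{i-1}}{2^{k_i-k_{i-1}}-1}.$$

By backward induction, the value after $i$ correct tokens is $x_i$. In particular the reward is centered.

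For a finite tail function $\psi$, put $\omega=(1-\varepsilon)\log2$ and

$$F(y)=\inf_{\lambda>0}\frac{y+\psi(\lambda)}\lambda,\qquad h(x)=\min\{cx,F(\omega x)\}.$$

The function $h$ is concave and nondecreasing with $h(0)=0$, so it is subadditive. Also $F(\psi^*(x))\ge x$, and $F(y)=o(y)$ as $y\to\infty$.

**Lemma 3.** *Let $c>0$ be small enough in terms of $\psi$ and $\varepsilon$. Suppose that $x_l-x_i\le h(k_l-k_i)$ for all $l\ge i$. Then, given that the first $i$ tokens are correct, $X=R-x_i$ satisfies $\log\mathbb Ee^{\lambda X}\le\psi(|\lambda|)$ for all real $\lambda$.*

*Proof.* Let $l$ be the number of leading correct tokens, and put $A=k_l-k_i$. Then $\mathbb P(A\ge a)\le2^{-a}$ for integers $a\ge0$.

The variable $X$ is a climb minus a drop, both nonnegative. The climb is at most $h(A)$. If the failed token has cost $k$, the drop is at most $h(A+k)/(2^k-1)\le h(A+1)$, because $A+k\le k(A+1)$. Thus $|X|\le h(A+1)$.

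Let $\chi(x)=e^x-1-x$ and $w(x)=\sup_{\lambda>0}\chi(\lambda x)/(e^{\psi(\lambda)}-1)$. Since $X$ is centered,

$$\mathbb Ee^{\lambda X}\le1+\mathbb E\chi(|\lambda X|)\le1+\big(e^{\psi(|\lambda|)}-1\big)\sum_{a\ge1}2^{-a}w(h(a)).$$

It suffices to make the last sum at most $1$. We use the inequality $\chi(sx)\le s^2\chi(x)$ for $s\in[0,1]$ and $x\ge0$. The definition of $F$ gives

$$\chi(\lambda F(\omega a))\le e^{\omega a+\psi(\lambda)}\quad(\lambda\ge1),\qquad\chi(\lambda F(\omega a))\le\lambda^2e^{\omega a+\psi(1)}\quad(\lambda\le1).$$

Moreover $\psi(\lambda)\ge\psi(1)>0$ for $\lambda\ge1$, and $\psi(\lambda)/\lambda^2$ is bounded away from zero on $(0,1]$. Hence $w(F(\omega a))=O(2^{(1-\varepsilon)a})$.

For each $a$, $w(h(a))\to0$ as $c\to0$. By dominated convergence the sum tends to $0$. ∎

### C.2 Proof of Theorem 4

Choose one $c\le\sigma_1/2$ that works in Lemma 3 for both $\psi_0$ and $\psi_1$. Let $h_0\le h_1$ be the resulting functions. Since $F(y)=o(y)$, there is an integer $m_0$ such that, for $i=0,1$,

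$$x\ge m_0+\psi_i^*(z)/\omega\quad\Longrightarrow\quad h_i(x)\ge z.\tag{10}$$

Put $c_0=2m_0+5$. Let $m_1$ and $m_2$ be the least nonnegative integers with $h_0(m_1)\ge v$ and $h_1(m_2)\ge g-b-v$. Set

$$\ell=\lfloor\Delta/\log2\rfloor,\qquad k=\ell-m_1-m_2-1.$$

By (2) and (10), $m_1+m_2\le J(g-b)/\omega+2m_0+2$. Since $J(g-b)\le\psi_0^*(g)$, it follows that

$$k\ge1,\qquad h_0(\ell-1)\ge g,\qquad k\log2\ge\Delta-\frac{J(g-b)}{1-\varepsilon}-c_0.\tag{11}$$

**The family.** The ladder has three parts.

1. First come $m_1$ fair bits, with heights $h_0(1),\dots,h_0(m_1)$.
2. Next comes one *secret* token with $2^k$ symbols.
3. Last come $m_2+1+\ell$ fair bits.

After the secret and $i\ge0$ further correct bits, the height is

$$y_i=\min\{h_0(m_1)+b+h_1(i),\ h_0(m_1+k+i)\}.$$

The correct value of every fair bit is $1$. The members of the family differ only in the correct secret symbol.

**Item 1.** Every height is at most $h_0$ of its cost, so Lemma 3 gives the bound $\psi_0$ at the root. For the bound $\psi_1$ there are three kinds of prefix.

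- Before the secret, the height equals $h_0$ of the cost. So $x_l-x_i\le h_0(k_l)-h_0(k_i)\le h_1(k_l-k_i)$, and Lemma 3 applies.
- After the secret, each term in the minimum defining $y_i$ grows by at most $h_1(i')$ over $i'$ bits. So does the minimum, and Lemma 3 applies.
- After a wrong token, the reward is already determined.

The value rises by at most $c$ at a fair bit and by at most $b$ at the secret. This verifies Assumption 1.

With probability $2^{-\ell}\ge e^{-\Delta}$, all tokens through bit $m_2+1$ of the last part are correct. The sequence $y_i$ is concave, so a failure after $i\ge m_2+1$ correct bits still leaves the reward $2y_i-y_{i+1}\ge y_{i-1}$. Hence $R\ge y_{m_2}\ge g$ on this event.

**Item 2.** Choose the secret uniformly at random. Until a query contains the correct secret, the answers do not depend on it. So the $Q$ queries and the output contain it with probability at most $(Q+1)2^{-k}$. A response without it has $R\le h_0(m_1)\le v+c$. Now apply (11) and fix a worst secret.

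**Binary tokens.** If $b=0$, then $y_0=h_0(m_1)$. Replace the secret token by $k$ fair bits, all at this height. From inside this block, the climb through $i$ bits of the last part is at most $h_1(i)$, so Lemma 3 still applies. Values inside the block do not depend on the secret, so the proof of item 2 is unchanged. ∎

## Appendix D. Proof of the Square-Root Law

**Upper bound.** Let $\pi$ be the tight policy. In both cases $\mathsf{KL}(\pi\|\pi_{\rm ref})\le\Delta$. Define

$$X_\lambda=\log f-\lambda R+\lambda^2\sigma_0^2/2.$$

Sub-Gaussianity gives $\mathbb E_\pi e^{-X_\lambda}\le1$, and hence $\mathbb E_\pi(X_\lambda)_-\le1$. At $\lambda_*=G/\sigma_0^2$, tightness gives

$$\mathbb E_\pi X_{\lambda_*}\le\Delta-(2-o(1))\Delta+\Delta=o(\Delta).$$

Therefore $\mathbb E_\pi|X_{\lambda_*}|=o(\Delta)$. For fixed $s\in(-1,1)$,

$$X_{(1+s)\lambda_*}=X_{\lambda_*}-2s\Delta\,(R/G-1)+s^2\Delta.$$

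The negative part of the left side has mean at most $1$. So $2s(R/G-1)\le s^2+o(1)$ with $\pi$-probability tending to $1$. Taking small $s$ of both signs shows that $R/G\to1$ in $\pi$-probability. It follows that $(\log f)/\Delta\to1$ in $\pi$-probability as well.

By Theorem 3, with $\pi$-probability $1-o(1)$,

$$\log C_\pi\le(1+o(1))\Delta-\frac{(1-o(1))G^2}{2(\sigma_0^2+\sigma_1^2)}=(\gamma+o(1))\Delta.$$

Apply Theorem 2 with $C=e^{(\gamma+\alpha/2)\Delta}$, $K=\lceil2\Delta\rceil$ and $\varepsilon=1/\Delta$. Then $\delta=o(1)$, and the number of rollouts is $Ce^{o(\Delta)}\le e^{(\gamma+\alpha)\Delta}$.

**Lower bound.** Let $\varepsilon\to0$ so slowly that $c_0=o(\varepsilon\Delta)$. Apply the binary form of Theorem 4 with $b=0$, gain $g=(1-2\varepsilon)G$ and budget $(1-\varepsilon)\Delta$. Its hypothesis holds for large $\Delta$, since $\psi_0^*(g)=(1-2\varepsilon)^2\Delta$. The length is $2\ell=O(\Delta)$.

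These rewards satisfy $R\ge-\sigma_1$ and $\mathbb P(R\ge g)\ge e^{-(1-\varepsilon)\Delta}$, so the best of $n$ policy is tight. The maximal reward has probability $2^{-2\ell}<e^{-\Delta}$, so the RL policy with budget $\Delta$ exists with finite $\beta$. It maximizes the mean reward under that budget, so it is tight too.

The minimizer in (2) is $v=(1-\gamma)g$, and $J(g)/(1-\varepsilon)\le(1-\gamma)\Delta$. By Theorem 4, on some member of the family an algorithm with $Q$ queries returns $R>(1-\gamma)G+\sigma_1$ with probability at most $(Q+1)e^{-(\gamma-o(1))\Delta}$. This is $o(1)$ when $Q\le e^{(\gamma-\alpha)\Delta}$. ∎
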